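# A short termination proof for a relax-and-refine enclosure algorithm in multi-objective mixed-integer nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eichfelder, Link, Volkwein and Warnow proposed a relax-and-refine algorithm for multi-objective mixed-integer nonconvex problems. We give a short, self-contained proof that it terminates with a pseudo enclosure of prescribed width, for compact relaxations and under their assumption on the refinement scheme. We verify this assumption for $\delta$-precise box-based schemes and for longest edge bisection with a sufficiently small edge tolerance. The proof counts grid cells in the image space. It also yields the iteration bound stated in their preprint, for all runs in which the lower bounds are never rebuilt. An example shows that this bound can fail for other runs. We provide a bound that is valid for all runs, and a small change to the algorithm that restores the original one.

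**Key Words:** multi-objective optimization, mixed-integer optimization, enclosure, local upper bounds, finite termination.

**Mathematics subject classifications (MSC 2010):** 90C11, 90C26, 90C29

## 1 Introduction

The nondominated set of a nonlinear multi-objective problem can rarely be computed exactly. Enclosure methods [3, 5] therefore trap it between finite sets of lower and upper bounds, which they improve until the remaining gap, the *width*, is small. We refer to [2] for an overview. Link and Volkwein [9] combined this idea with successively refined mixed-integer linear relaxations of quadratically constrained problems. Eichfelder, Link, Volkwein and Warnow [4] extended the method to continuous nonconvex constraints. Their algorithm accepts points that violate the constraints by at most $\theta$, and its output is called a *pseudo enclosure*.

The main result of [4] is the finite and correct termination of this algorithm. It is stated for abstract refinement schemes in Theorem 4.5, for $\delta$-precise schemes in Theorem 5.12, and for two bisection schemes in Corollary 6.4. The proof follows pairs of lower and upper bounds through the iterations, by means of a decrease property and a convergence theorem carried over from [9]. It also uses a series of lemmas on least squares fits and a result on bisection adapted from [1]. All references to [4] concern the 2024 preprint. We have not compared it with the journal version or with the thesis [8].

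In this work, we replace that chain of arguments by three observations.

- An update of a bound set cuts an open orthant out of the region that the set describes.
- Every iteration except the last finds a point that rules out one cell of a fixed grid for all later upper bounds.
- A least squares fit is an orthogonal projection that preserves constants.

These give finite and correct termination in all three settings (Theorems 4.5 and 5.2). We take relaxations to be compact and, for bisection, the edge tolerance to be small enough. Both conditions are also needed in [4]. The proofs rely on no result from the literature.

One assertion of [4, Theorem 4.5] is not proved here as stated, because it is false in that generality. It is the claim that the number of outer iterations is at most a number $\kappa$, which is linear in the size of the initial box. The algorithm of [4] contains a step that *rebuilds* the lower bounds and may move them down, and the decrease property [4, Proposition 4.4] does not account for this. We prove the bound $\kappa$ for runs without this step, give a counterexample for runs with it, and show that the step can be omitted. Our termination proof covers the algorithm with the step included.

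Several ingredients are due to others. The description of local upper bounds in Lemma 3.1 goes back to Klamroth, Lacour and Vanderpooten [6], and viewing bound sets as excluded and admitted regions is developed systematically in [11]. Counting grid cells is a standard way to bound the size of approximate Pareto sets [7, 10]. Propositions 4.2 and 4.3 follow the reasoning of [4], as does the idea of comparing the least squares fit with a constant. Our contribution is the counting argument for the outer loop, the shorter treatment of the relaxations, and the analysis of the rebuild step.

Section 2 fixes the notation and Section 3 restates the algorithm. Sections 4 and 5 contain the proof. Section 6, which the proof does not use, studies the rebuild step.

## 2 Definitions and notations

We write $[r]=\{1,\dots,r\}$ and $e=(1,\dots,1)^\top$. Inequalities between vectors hold in every component, and $y$ *lies below* $y'$ if $y\le y'$. If moreover $y\ne y'$, then $y$ *dominates* $y'$. A set is *stable* if none of its points dominates another one. We study the problem

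$$\min f(x)\quad\text{s.t.}\quad Ax\le b,\quad g_j(x_{\mathcal J_j})\le 0\ \ (j\in[p]),\quad x\in X,\quad x_I\in\mathbb Z^{|I|}. \tag{MOP}$$

Here $X\subseteq\mathbb R^n$ is a compact box and $I,\mathcal J_j\subseteq[n]$. The functions $f\colon\mathbb R^n\to\mathbb R^r$ and $g_j$ are continuous, and the feasible set $S$ is nonempty.

For a fixed $\theta>0$, the set $S^\theta\supseteq S$ is obtained by weakening the nonlinear constraints to $g_j\le\theta$. The nondominated points of $f(S)$ and of $f(S^\theta)$ form the sets $\mathcal N$ and $\mathcal N^\theta$. We fix a box $B=[z^\ell,z^u]$ with $f(S^\theta)\subseteq\operatorname{int}(B)$.

**Definition 2.1** *Let $L,U\subseteq\mathbb R^r$ be finite. The set $E(L,U)=(L+\mathbb R^r_+)\cap(U-\mathbb R^r_+)$ is a* pseudo enclosure *if $\mathcal N\subseteq L+\mathbb R^r_+$ and $\mathcal N^\theta\subseteq U-\mathbb R^r_+$. With $\max\emptyset=-\infty$, its* width *is*

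$$w(E(L,U))=\max\Big\{\min_{i\in[r]}(u_i-\ell_i)\ \Big|\ \ell\in L,\ u\in U,\ \ell\le u\Big\}.$$

A *relaxation* $\mathcal R$ specifies a compact set $S^{\mathcal R}\supseteq S$. Compactness ensures that every point of $f(S^{\mathcal R})$ lies above a nondominated point of $f(S^{\mathcal R})$. This property is used tacitly in [4], and it is all that we need compactness for.

A *refinement scheme* produces a new relaxation from a relaxation $\mathcal R$ and a point $x\in S^{\mathcal R}$, and it may take the current upper bound into account. The new feasible set need not be contained in the old one.

## 3 The enclosure algorithm

The algorithm maintains a set $N$ of attained points with upper bounds $U$, and a set $\tilde N$ of utopian points with lower bounds $L$. Initially $N=\tilde N=\emptyset$, $U=\{z^u\}$ and $L=\{z^\ell\}$. We write $(y_i,u_{-i})$ for the vector $u$ with its $i$-th entry replaced by $y_i$. The sets are changed by three operations, of which the first two are the usual updates of local bounds [5, 6].

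- **Upper update with $y$.** Add $y$ to $N$ and keep the minimal elements. Replace each $u\in U$ with $y<u$ by the points $(y_i,u_{-i})$, $i\in[r]$, and keep the maximal elements of $U$.
- **Lower update with $y$.** Add $y$ to $\tilde N$ and keep the maximal elements. Replace each $\ell\in L$ with $\ell<y$ by the points $(y_i,\ell_{-i})$, $i\in[r]$, and keep the minimal elements of $L$.
- **Rebuild with $y$.** Delete from $\tilde N$ the points dominated by $y$, and add $y$. Reset $L$ to $\{z^\ell\}$ and update it with each point of $\tilde N$ in turn.

**Lemma 3.1** *An upper update with $y$ removes from $U-\mathbb R^r_+$ exactly the points $v>y$, and a lower update with $y$ removes from $L+\mathbb R^r_+$ exactly the points $v<y$. Neither adds any point. At all times,*

$$\begin{aligned}U-\mathbb R^r_+&=\{v\le z^u\mid \text{no } y\in N\text{ satisfies } y<v\},\\ L+\mathbb R^r_+&=\{v\ge z^\ell\mid \text{no } y\in \tilde N\text{ satisfies } v<y\}.\end{aligned}\tag{3.1}$$

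*Proof.* Let $v\le u\in U$. If $y\not<u$, then $y\not<v$. If $y<u$, then $y\not<v$ holds exactly when $v\le(y_i,u_{-i})$ for some $i$, and these new points lie below $u$. This proves the claim on upper updates, and lower updates are symmetric.

The identities (3.1) hold initially, and an update changes both sides in the same way. A rebuild computes $L$ by updates from the initial state, so (3.1) holds afterwards as well. □

Let $0<\delta<\varepsilon$. We call a point $u$ *open* if $u-\varepsilon e\in L+\mathbb R^r_+$. Thus $w(E(L,U))\ge\varepsilon$ if and only if $U$ contains an open point. Algorithms 1–3 of [4], with $\varepsilon=\varepsilon_{\rm encl}$, now read as follows.

**Algorithm 1** Computing a pseudo enclosure

```
Input: θ > 0, box B, 0 < δ < ε, initial relaxation R¹, refinement scheme
 1: Initialize N, Ñ, U, L and attach R¹ to z^u
 2: while U contains an open point do
 3:     U_loop = U
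 4:     for u ∈ U_loop do: if u is open then improve(u)
Output: E(L,U) and N

improve(u):
 5: R = relaxation attached to u
 6: loop
 7:     if no nondominated point of f(S^R) lies below u − δe then
 8:         lower update with u − δe; return
 9:     choose x̃ ∈ S^R such that y = f(x̃) is such a point
10:     if x̃ ∈ S^θ then
11:         if y dominates a point of Ñ then rebuild with y
            else lower update with y
12:         upper update with y; return
13:     if y dominates no point of Ñ then
14:         lower update with y
15:         if some x ∈ S satisfies x_I = x̃_I and f(x) ≤ u − δe then
16:             upper update with f(x); return
17:     R = refinement of R at x̃
```

One pass through lines 3–4 is a *round*. A call of `improve(u)` that returns in line 8 *closes* $u$. A call that returns in line 12 or 16 *hits* $u$, and it then makes an upper update with a point below $u-\delta e$.

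Each point that enters $U$ receives the current relaxation $\mathcal R$. In [4] this rule is spelled out for line 16, and we apply it in line 12 as well. Sections 4 and 5 remain valid if any relaxation met earlier in the run is attached instead.

**Remark 3.2** The loop condition printed in [4] is $w>\varepsilon$, while the asserted conclusion is $w<\varepsilon$. These do not match when the shortest edge of $B$ has length $\varepsilon$. Line 2 uses $w\ge\varepsilon$, which gives the strict conclusion. Under the printed condition the same run stops no later. All our bounds on the number of rounds then persist, and the output is a pseudo enclosure with $w\le\varepsilon$.

## 4 Correctness and finiteness

A *chain* is a sequence of pairs $(\mathcal R_k,x^k)$ such that $\mathcal R_1=\mathcal R^1$, $x^k\in S^{\mathcal R_k}$, and $\mathcal R_{k+1}$ is a refinement of $\mathcal R_k$ at $x^k$. The following is [4, Assumption 4.2], required only for the given $\theta$.

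**Assumption 4.1** *Every infinite chain contains a point $x^k\in S^\theta$.*

We first deal with the validity of the bounds and with the inner loop.

**Proposition 4.2** *Throughout Algorithm 1, we have $N\subseteq f(S^\theta)$, $f(S)\subseteq L+\mathbb R^r_+$ and $\mathcal N^\theta\cup N\subseteq U-\mathbb R^r_+$. In particular, $E(L,U)$ is a pseudo enclosure.*

*Proof.* Lines 12 and 16 show that $N\subseteq f(S^\theta)$. Hence no point of $N$ lies strictly below a point of $\mathcal N^\theta$. As $N$ is stable, none lies strictly below a point of $N$ either.

A point enters $\tilde N$ only if it is nondominated in some $f(S^{\mathcal R})\supseteq f(S)$, or if no point of such a set lies below it. Hence no point of $f(S)$ lies strictly below a point of $\tilde N$. Since $f(S^\theta)\subseteq B$, the inclusions follow from (3.1). □

**Proposition 4.3** *Under Assumption 4.1, every call of* `improve` *returns.*

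*Proof.* Line 17 is reached only with $\tilde x\notin S^\theta$. So every relaxation in the run arises from $\mathcal R^1$ by refinements at points outside $S^\theta$. An endless call would extend these to an infinite chain with no point in $S^\theta$. □

For the outer loop, we put

$$\Delta=\max\{\|z^u-z^\ell\|_\infty,\varepsilon\},\qquad m=\Big\lfloor\frac{\Delta-\varepsilon}{\delta}\Big\rfloor,\qquad q(u)=\Big\lfloor\frac{u-z^\ell-\varepsilon e}{\delta}\Big\rfloor,$$

where the last floor is taken in each component. An open upper bound satisfies $z^\ell+\varepsilon e\le u\le z^u$. Its *cell* $q(u)$ therefore belongs to the grid $\{0,\dots,m\}^r$.

**Lemma 4.4**

*(i) Once $u$ has been hit, every later element $u'$ of $U$ satisfies $q_i(u')<q_i(u)$ for some $i\in[r]$.*

*(ii) Suppose that a round contains no rebuild and that $u'\in U$ is open at its end. Then $u'$ lies below a point $u$ that was open at the start of this round and was hit in it.*

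*Proof.* (i) The hit removes from $U-\mathbb R^r_+$ all points strictly above some $y\le u-\delta e$, and this set never grows. Hence $u'_i\le y_i\le u_i-\delta$ for some $i$.

(ii) As $U-\mathbb R^r_+$ never grows, we have $u'\le u$ for some $u\in U_{\rm loop}$. The set $L+\mathbb R^r_+$ does not grow during the round, and it contains $u'-\varepsilon e$ at the end. So it contains $u-\varepsilon e$ during the whole round. Thus $u$ is open throughout, and `improve(u)` is called. Closing $u$ would remove the point $u-\varepsilon e<u-\delta e$ from $L+\mathbb R^r_+$. Hence $u$ is hit. □

**Theorem 4.5** *Let the relaxations be compact and let Assumption 4.1 hold. Then the following are true for Algorithm 1.*

*(a) It terminates after at most $(m+1)^r$ rounds.*

*(b) If $\rho$ rounds contain a rebuild, there are at most $(\rho+1)(rm+1)$ rounds. In particular, a run without rebuilds has at most*

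$$\kappa=r\Big\lceil\frac{\Delta-\varepsilon}{\delta}\Big\rceil+1$$

*rounds.*

*(c) It returns a pseudo enclosure $E$ with $w(E)<\varepsilon$. The set $N$ is contained in $f(S^\theta)$, and no $y\in N$ and $z\in f(S)$ satisfy $z+\varepsilon e\le y$.*

*Proof.* Each round is finite by Proposition 4.3.

(a) Suppose that round $T$ is started. Every earlier round contains a hit. For a round with a rebuild this follows from line 12, and for any other round from Lemma 4.4 (ii). Let $u^t$ be a point hit in round $t<T$, and let $u^T\in U$ be open at the start of round $T$. By Lemma 4.4 (i), the cells $q(u^1),\dots,q(u^T)\in\{0,\dots,m\}^r$ are distinct. Hence $T\le(m+1)^r$.

(b) Let $\mu_t\in\{0,\dots,rm\}$ be the largest value of $\sum_i q_i(u)$ over the open points of $U$ at the start of round $t$. If round $t$ contains no rebuild and is not the last, the two parts of Lemma 4.4 give $\mu_{t+1}<\mu_t$. Cut the run after each round with a rebuild. This leaves at most $\rho+1$ pieces. Along each piece $\mu_t$ decreases strictly, so the piece has at most $rm+1$ rounds.

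(c) At termination no point of $U$ is open, which means $w(E)<\varepsilon$. By Proposition 4.2, $E$ is a pseudo enclosure and $N\subseteq f(S^\theta)$. The same proposition shows that $z+\varepsilon e\le y$ would give $\ell\in L$ and $u\in U$ with $\ell+\varepsilon e\le z+\varepsilon e\le y\le u$. Then $u$ would be open. □

## 5 Box-based relaxations and their refinement

It remains to verify Assumption 4.1 for the schemes of [4]. Let $X_{\mathcal J_j}$ be the projection of $X$ onto the variables of $g_j$. For a box $Q\subseteq X_{\mathcal J_j}$, let $\lambda(Q)$ be the length of its longest edge, and let $h_{j,Q}$ be an affine least squares fit to $g_j$ at the corners of $Q$. Then

$$\underline g_{j,Q}=h_{j,Q}-\max_Q\,(h_{j,Q}-g_j)$$

underestimates $g_j$ on $Q$.

A *box-based relaxation* partitions each $X_{\mathcal J_j}$ into finitely many closed boxes. It replaces the constraint $g_j\le0$ by the requirement that

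$$x_{\mathcal J_j}\in Q\quad\text{and}\quad \underline g_{j,Q}(x_{\mathcal J_j})\le0$$

for one box $Q$ of the partition. This box is selected by binary variables and is called *active*. All other constraints are kept, so the feasible set is compact and contains $S$.

**Lemma 5.1** *There is $\eta>0$ with the following property. If $x$ is feasible for a box-based relaxation and its active box $Q$ for $g_j$ satisfies $\lambda(Q)<\eta$, then $g_j(x_{\mathcal J_j})\le\theta$.*

*Proof.* Put $l=|\mathcal J_j|$, $c=g_j(x_{\mathcal J_j})$ and $\omega=\max_Q|g_j-c|$. The vector of the $2^l$ corner values of $h_{j,Q}$ is the orthogonal projection of the corresponding vector for $g_j$ onto a subspace that contains the constant vectors. So the corner values of $h_{j,Q}-c$ are the projection of those of $g_j-c$, and their Euclidean norm is at most $2^{l/2}\omega$.

The modulus of an affine function on a box is largest at a corner. Hence $|h_{j,Q}-g_j|\le(2^{l/2}+1)\omega$ on $Q$, and

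$$g_j(x_{\mathcal J_j})\le g_j(x_{\mathcal J_j})-\underline g_{j,Q}(x_{\mathcal J_j})\le2(2^{l/2}+1)\,\omega .$$

The finitely many functions $g_j$ are uniformly continuous on their compact domains $X_{\mathcal J_j}$. The right-hand side is therefore at most $\theta$ once $\lambda(Q)$ is less than a suitable $\eta$. □

A scheme for box-based relaxations is *$\delta$-precise* if, along every infinite chain, the longest edges of the active boxes tend to zero [4, Definition 5.6]. The letter $\delta$ in this name is unrelated to the offset in Algorithm 1.

The *adaptive scheme* [4, Algorithm 4] has an edge tolerance $\delta_{\rm edge}>0$. For each $j$ with $g_j(x_{\mathcal J_j})\ge\theta$, it halves a longest edge of the active box $Q$, provided that $\lambda(Q)\ge\delta_{\rm edge}$. The *uniform scheme* treats every box of the $j$-th partition in this way. As in [4, Section 6], the tolerance has to be matched to $\theta$, since otherwise the refinement may stall.

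**Theorem 5.2** *Consider box-based relaxations together with*

*(a) a $\delta$-precise scheme, or*

*(b) the adaptive or the uniform scheme, where $\eta=\delta_{\rm edge}$ has the property in Lemma 5.1. This is the case for all sufficiently small $\delta_{\rm edge}$.*

*Then Assumption 4.1 holds. Hence Algorithm 1 terminates, and all conclusions of Theorem 4.5 apply.*

*Proof.* Suppose that an infinite chain has no point in $S^\theta$. By Lemma 5.1, at each step some constraint is violated by more than $\theta$, and its active box satisfies $\lambda(Q)\ge\eta$. In case (a) this contradicts $\delta$-preciseness.

In case (b) this box is bisected, so the total number of boxes grows at every step. But only edges of length at least $\delta_{\rm edge}$ are ever halved, so only finitely many different boxes can arise from the initial ones. This is a contradiction. □

## 6 The effect of rebuilding the lower bounds

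A rebuild can enlarge $L+\mathbb R^r_+$ and so reopen a part of the image space that was already closed. We show that this can happen often enough to break the bound $\kappa$. Algorithm 1, like its original in [4], leaves the order in line 4 and the choice in line 9 free. By a *run* we mean an execution with some admissible choices.

**Proposition 6.1** *Let $K\ge2$ be an integer, $\delta=1$ and $\varepsilon=3/2$. There are a bi-objective instance with $\Delta=6K-2$, a refinement scheme that satisfies Assumption 4.1 for every tolerance, and a run with at least $K^2$ rounds. Here $\kappa=12K-5$, so the bound $\kappa$ fails for $K\ge12$.*

*Proof.* **The points to be found.** Let $B=[0,6K-2]^2$ and $T=K^2$. For a row $c\in[K]$ and a column $k\in[K]$ put

$$y(c,k)=\big(2c+4(k-1),\ 2c+4(K-k)\big).$$

List these points as $y^1,\dots,y^T$, row by row for $c=K,\dots,1$, with $k$ alternately increasing and decreasing. Let $N_t$ and $U_t$ result from upper updates with $y^1,\dots,y^t$.

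The set $N_t$ consists of the latest point of each column visited so far. The rows of these points differ by at most one. So they form a staircase, whose first coordinates increase with $k$ and whose second coordinates decrease. By (3.1), $U_t$ consists of the corners $(y'_1,y_2)$ between consecutive points $y,y'$ of the staircase, together with two end corners on the boundary of $B$.

The point $y^t$ shares no coordinate with $z^u$ or with a point of $N_{t-1}$, since adjacent rows differ modulo 4. Hence the two corners next to $y^t$ are not in $U_{t-1}$. For $t<T$, the point $y^{t+1}$ lies strictly below one of them. Indeed, at a change of row we have $y^{t+1}<y^t$. Otherwise take the corner on the side of $y^{t+1}$. It is determined by $y^t$ and by either $z^u$ or the point $y^{t+1}+2e$ of the previous row.

Call this corner $u^{t+1}$, and put $u^1=z^u$. Then

$$u^{t+1}\in U_t\setminus U_{t-1},\qquad y^{t+1}<u^{t+1}. \tag{6.1}$$

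Moreover, $u^{t+1}$ agrees with $y^t$ in one coordinate and exceeds it by at least 2 in the other.

**The instance.** Let $f(x)=x$, where $x$ ranges over the integer points of $X=[1,6K-3]^2$. Take one continuous constraint function $g$ with $g(y^1)=0$, with $g=\theta$ at all other points having two even coordinates, and with $g=2\theta$ at the remaining integer points. Then $S=\{y^1\}$, and $S^\theta$ consists of the even points. Put

$$S^{\mathcal R_t}=\{y^1,\ y^t,\ u^{t+1}-e\}\ \ (t<T),\qquad S^{\mathcal R_T}=\{y^1,y^T\},\qquad S^{\mathcal R_t}=S\ \ (t>T).$$

Start with $\mathcal R_1$, and always refine $\mathcal R_t$ to $\mathcal R_{t+1}$. Every infinite chain reaches $S$, so Assumption 4.1 holds for every tolerance.

The points $y^t$ and $u^{t+1}-e$ are incomparable. Neither is dominated by $y^1$, by (6.1) and Lemma 3.1. So both are nondominated in $S^{\mathcal R_t}$.

**The run.** We show by induction that round $t\le T$ can be carried out with a single hit, which finds $y^t$ under $\mathcal R_t$. Along the way we show that the round starts with

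$$\tilde N\subseteq N\cup\{u-e\mid u\in U,\ u\ne u^t\}. \tag{6.2}$$

This inclusion is trivial for $t=1$.

As long as (6.2) holds, $u^t$ is open. Otherwise, by (3.1) and integrality, some point of $\tilde N$ would lie above $u^t-e$. It cannot be of the form $u-e$, because $U$ is stable. If it were in $N$, it would be even and hence lie above $u^t$. It would then be dominated by $y^{t-1}\in N$, although $N$ is stable. So round $t$ is started. All bounds are integral, so this is also true under the loop condition $w>\varepsilon$.

Visit $u^t$ last. Any other $u\in U$ was created in a round $s<t$ and carries $\mathcal R_s$. No point of $S^{\mathcal R_s}$ lies below $u-e$. For $y^1$ and $y^s$ this follows from Lemma 3.1. For the third point, note that $u^{s+1}\le u$ would give $y^{s+1}<u$ if $s+1<t$, and would contradict the stability of $U$ if $s+1=t$. Thus $u$ is skipped or closed, which preserves (6.2).

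Now `improve` is called for $u^t$. For $t\ge2$ it starts with $\mathcal R_{t-1}$, whose only point below $u^t-e$ is $u^t-e$ itself. This point is not in $S^\theta$, and the test in line 15 cannot succeed. The call therefore refines to $\mathcal R_t$, possibly after adding $u^t-e$ to $\tilde N$. For $t=1$ it starts with $\mathcal R_1$.

Choose $\tilde x=y^t$, which gives a hit. After line 11, the set $\tilde N$ contains no point dominated by $y^t$. So it contains no point that leaves $N$, and no point $u-e$ for which $u$ leaves $U$, including $u=u^t$. If $t<T$, then $u^{t+1}$ is new by (6.1), and (6.2) holds for $t+1$. □

For $r=2$, the quadratic growth in $m$ of the bound in Theorem 4.5 (a) is therefore attained up to a constant factor. The scheme in this example is built for the purpose. We do not decide whether the bound $\kappa$ can also fail for the two bisection schemes.

The rebuild was introduced in [4] so that every upper bound lies above some lower bound. The same effect can be obtained at the end of the run.

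**Corollary 6.2** *Under the assumptions of Theorem 4.5, let line 11 always make a lower update, and return $E(L\cup N,U)$. The modified algorithm terminates after at most $\kappa$ rounds with a pseudo enclosure of width less than $\varepsilon$. Every $u\in U$ lies above a point of $L\cup N$.*

*Proof.* The proof of Theorem 4.5 applies with $\rho=0$. Enlarging $L$ preserves the inclusion $\mathcal N\subseteq L+\mathbb R^r_+$. By (3.1), no $y\in N$ lies strictly below any $u\in U$. So every additional box $[y,u]$ has an edge of length zero, and the width stays below $\varepsilon$.

The point $z^u$ lies above a point of $L$ by Proposition 4.2, as $S\neq\emptyset$. Any other $u\in U$ lies above the point $y$ whose update created it, and hence above a point of $N$. □

## 7 Conclusion

For compact relaxations and under Assumption 4.1, finite and correct termination of the algorithm from [4] follows from one identity for the bound sets and a count of grid cells. The number of cells bounds the length of every run, and the length of a longest increasing sequence of cells bounds the length of a run without rebuilds. For box-based relaxations, one projection estimate verifies the assumption for $\delta$-precise schemes and for bisection with a small enough edge tolerance. Like the termination theorems of [4], our results do not cover the optional bound tightening, whose relaxations are valid only below a given upper bound.
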